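# The Price of Even Headways in Synchronization Bus Timetabling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synchronization Bus Timetabling problem (SBT) lets headways vary around their nominal values in order to create more transfers. We determine how much this flexibility can gain over even headways whose frequencies may be retuned within a limited range. Let $f\ge16$ be the largest frequency. We assume that headways vary by a fraction $\Delta\le 1/4$, and that all waiting windows have the same length, a fraction $\rho\le1/2$ of the shortest nominal headway. Consider a timetable that averages at least $(1-\varepsilon)f$ synchronizations per connection, where $1/f\le\varepsilon\le1/2$.

We prove that it beats the best even timetable by a factor $O(1+\varepsilon/\rho)$ if the graph of lines is planar, and by at most a further logarithmic factor on arbitrary networks. Instances with two lines attain the order $1+\varepsilon/\rho$ for every $\Delta>0$. When $\rho$, $\varepsilon/\rho^2$ and $\Delta$ tend to zero, the worst factor over all networks tends to exactly 2. In this regime, a randomized polynomial algorithm finds an even timetable with this guarantee in expectation. It rounds a new family of valid inequalities, obtained from the Fourier coefficients of the timetable.

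**Keywords:** bus timetabling; synchronization; even headways; valid inequalities; semidefinite programming.

## 1 Introduction

A transit operator who has fixed the routes must decide what kind of timetable to run. In an *even* timetable, the trips of each line are equally spaced, so that a frequency and an offset describe the whole line. In a *flexible* timetable, every trip is placed individually, subject to headway bounds. The first kind is easier to publish, operate and recompute. The second offers more ways to make buses meet. We ask how many synchronizations are lost, in the worst case, by insisting on the first.

Ceder et al. (2001) maximize simultaneous arrivals under headway bounds, and Eranki (2004) replaces simultaneity by a waiting window. Ibarra-Rojas and Rios-Solis (2012) formulate SBT with almost even headways and prove it NP-hard. Ibarra-Rojas et al. (2012) regard this flexibility as essential for many Latin American networks. They make large instances tractable with valid inequalities derived from headways and departure windows (see also Fouilhoux et al., 2016). Even timetables have a separate literature, built on the model of Serafini and Ukovich (1989).

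The closest comparison of the two kinds is by Borndörfer and Liebchen (2008), who study vehicle costs. They show that periodic timetables can be suboptimal on short horizons but not on sufficiently long ones. We know of no corresponding result for synchronization on general networks. The answer turns out to be different: a gap persists on arbitrarily long horizons, and with arbitrarily small flexibility.

Our contribution is to determine the size of this gap under the assumptions of Section 1.1. Let $\rho$ be the ratio of window to headway, and suppose that a flexible timetable has synchronization rate at least $1-\varepsilon$, with $1/f\le\varepsilon\le 1/2$. Random offsets give an even timetable of rate $\Omega(\rho)$. We prove the following.

- Some even timetable has rate $\Omega\big(\rho/(\rho+\varepsilon)\big)$ if the graph of lines is planar. On other networks we lose a factor logarithmic in the smaller of the number of lines and the frequency (Theorem 3).
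- On every network, a polynomial algorithm finds an even timetable of expected rate at least $\frac12-O(\rho^2+\varepsilon/\rho^2+\sqrt\Delta)$, and also $\Omega\big(\rho/(\rho+\sqrt\varepsilon)\big)$ (Theorem 2).
- The order $\rho/(\rho+\varepsilon)$ and the constant $\frac12$ are best possible, already for two lines (Theorem 4).

No bound on the travel times is assumed. The method is to view a line as a function with values in the unit circle. Its Fourier series expresses it as a superposition of even timetables, and well synchronized lines must have nearly the same coefficients. This is in the spirit of Cheeger inequalities for connection and magnetic Laplacians (Bandeira et al., 2013; Lange et al., 2015). Here, however, the frequency of every line must be chosen along with its phase, and the objective counts hits in a sharp window.

Section 1.1 states the model. Section 2 derives the valid inequalities and Section 3 rounds them. Section 4 obtains the linear dependence on $\varepsilon$. Section 5 builds the worst-case instances, and Section 6 concludes.

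### 1.1 Synchronization Bus Timetabling Problem

An instance has a set $I$ of at least two lines and a planning period $[0,T]$. Line $i$ has $f^i$ trips and headway bounds $h^i=T/f^i-\delta^i$ and $H^i=T/f^i+\delta^i$. A *timetable* is a vector of departure times with
$$0\le X^i_1\le H^i,\qquad T-H^i\le X^i_{f^i}\le T,\qquad h^i\le X^i_{p+1}-X^i_p\le H^i .$$

A *connection* $e=(i,j,b)$ asks that line $j$ reach node $b$ between $w_b$ and $W_b$ minutes after line $i$. We assume that all windows have the same length $L=W_b-w_b>0$. Let $t^i_b$ be the travel time of line $i$ to $b$, and put $\sigma_e=t^i_b-t^j_b+(w_b+W_b)/2$. Trip $p$ of line $i$ and trip $q$ of line $j$ *synchronize* on $e$ when
$$|X^j_q-X^i_p-\sigma_e|\le L/2 .$$
Let $s_e$ be the number of such pairs. SBT maximizes $\sum_{e\in E}s_e$, where $E$ is the set of connections. Connections may be repeated, so integer weights are covered. Whenever a connection $e$ is under discussion, $i$ and $j$ denote its lines.

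Our standing assumptions concern three parameters.

- The largest frequency $f=\max_i f^i$ is at least 16.
- The window ratio $\rho=Lf/T$ is at most $1/2$.
- The flexibility $\Delta=\max_i\delta^if^i/T$ is at most $1/4$.

The *rate* of a timetable is $\sum_e s_e/(f|E|)$, and $\mathrm{OPT}$ is the largest rate. Since $L<h^i$ for all lines, a trip has at most one partner on each connection. This is the knapsack inequality of Ibarra-Rojas et al. (2012), and it gives $\mathrm{OPT}\le1$. Note that a rate near 1 forces most connections to join lines of frequency near $f$.

An *even timetable* is a timetable with all $\delta^i=0$, for some frequencies $n^i\ge1$. Those that we construct run line $i$ at the points of $\tau_i+(T/n^i)\mathbb Z$ in $[0,T)$, and we call $\tau_i$ its *offset*.

Requiring $n^i=f^i$ would make the comparison uninformative. Take two lines with $f$ and $f-1$ trips and one connection with $\sigma_e=0$. A flexibility of $1/f$ lets both depart at multiples of $T/f$, for a rate of $1-1/f$. With even headways and these coprime frequencies, the rate is at most $\rho+1/f$. A single extra trip removes the gap.

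We therefore call an even timetable *admissible* if
$$|n^i-f^i|\le\kappa f\quad\forall i\in I,\qquad\text{where }\kappa=\tfrac32\sqrt\Delta+f^{-1/2}\le 1 .$$
Let $\mathrm{EVEN}$ be the largest rate of an admissible even timetable, with the same normalization $f|E|$. The *price of even headways* is $\mathrm{OPT}/\mathrm{EVEN}$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\chi(x)=\exp(2\pi\mathrm ix)$, and $\|x\|$ is the distance from a real number $x$ to $\mathbb Z$. In Sections 2–4 we scale time so that $T=1$ and $L=\rho/f$.

## 2 Valid Inequalities based on Phases

### 2.1 Phase Functions

Fix a timetable. Let $\Theta_i:\mathbb R\to\mathbb R$ be the continuous function with $\Theta_i(X^i_p)=p$ that is affine between consecutive trips and has slope $f^i$ before the first trip and after the last. The *phase function* of line $i$ is
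$$F_i(t)=\chi(\Theta_i(t)),\qquad 0\le t<1,$$
extended with period 1. It turns once around the unit circle between consecutive trips.

An even line has $F_i(t)=\chi(n^i(t-\tau_i))$, which has a single nonzero Fourier coefficient. In general, the numbers $|\widehat F_i(n)|^2$ form a probability distribution on $\mathbb Z$, where $\widehat F_i(n)=\int_0^1F_i(t)\chi(-nt)\,dt$.

Well synchronized lines have almost the same phase function, up to a shift. To measure this, put
$$\varepsilon_e=\frac{f+1-s_e}{f}\ \ge\frac1f,\qquad \alpha=\frac{\pi\rho}{1-\Delta}.$$

**Lemma 1.** *Every connection satisfies*
$$\|F_j(\cdot+\sigma_e)-F_i\|_1\le\alpha+10\varepsilon_e,\qquad \|F_j(\cdot+\sigma_e)-F_i\|_2^2\le\alpha^2+20\varepsilon_e. \tag{1}$$
*If $\varepsilon_e\le1/5$, then also $f^i,f^j\ge(1-\varepsilon_e)f$ and $|\sigma_e|\le2\varepsilon_e$.*

*Proof.* We may assume $\varepsilon_e\le1/5$, since otherwise (1) is trivial. Write $s=s_e$. Then $f^i,f^j\ge s\ge(1-\varepsilon_e)f$, so $H^i\le25/(16f)$.

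Because $L<\min(h^i,h^j)$, the synchronized pairs $(p,q)$ can be listed so that both indices increase strictly. Each of the $s-1$ steps in this list either goes from $(p,q)$ to $(p+1,q+1)$ or skips an unsynchronized trip. At most $2(f-s)$ steps skip a trip. For a step of the first kind, call $[X^i_p,X^i_{p+1}]$ a *matched* interval.

Let $t=(1-u)X^i_p+uX^i_{p+1}$ lie in a matched interval, and put $t'=(1-u)X^j_q+uX^j_{q+1}$. Then $\Theta_j(t')-\Theta_i(t)=q-p$ and $|t'-t-\sigma_e|\le L/2$. The slope of $\Theta_j$ is at most $f/(1-\Delta)$. Hence $|F_j(t+\sigma_e)-F_i(t)|\le\alpha$, provided that $t+\sigma_e\in[0,1)$. This proviso excludes a set of measure at most $L\le H^i$.

The trips of line $i$ cut $[0,1]$ into at most $f+1$ intervals of length at most $H^i$. At most $3(f-s)+2$ of them are not matched. So the bound $\alpha$ holds outside a set of measure at most $3(f-s+1)H^i\le5\varepsilon_e$, which proves (1).

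Finally, the first and last synchronized trips of line $i$ lie within $(f-s+1)H^i$ of 0 and of 1, respectively. Their partners lie in $[0,1]$. Therefore $|\sigma_e|\le\frac{25}{16}\varepsilon_e+L/2\le2\varepsilon_e$. ∎

The headway bounds keep most of the Fourier mass of a line near its frequency. Put
$$N_i=\{n\in\mathbb Z:|n-f^i|\le\kappa f\},\qquad \beta=\big(\tfrac89\sqrt\Delta+f^{-1/4}\big)^2 .$$

**Lemma 2.** *Every line satisfies $\sum_{n\notin N_i}|\widehat F_i(n)|^2\le\beta$.*

*Proof.* Let $G(t)=\chi(\Theta_i(t)-f^it)$ on $[0,1]$, so that $\widehat G(m)=\widehat F_i(f^i+m)$. The headway bounds give $|G'|\le2\pi\cdot\frac43\Delta f$. Integration by parts gives
$$2\pi\mathrm im\,\widehat G(m)=\widehat{G'}(m)-G(1)+G(0).$$
By the triangle inequality in $\ell^2$ and Parseval's identity,
$$\Big(\sum_{|m|>\kappa f}|\widehat G(m)|^2\Big)^{1/2}\le\frac{4\Delta}{3\kappa}+\frac1\pi\Big(\sum_{|m|>\kappa f}\frac1{m^2}\Big)^{1/2}\le\frac89\sqrt\Delta+\frac{2}{\pi\sqrt{\kappa f}} .$$
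It remains to use $\kappa f\ge\sqrt f$. ∎

### 2.2 Spectral Inequalities

We now keep only the information in these two lemmas. Let $N=\{-f,\dots,2f\}$, which contains every $N_i$. A *spectral solution* consists of a finite set $K$ of labels, a frequency $n(k)\in N$ for each label, and vectors $a_i\in\mathbb C^K$ such that
$$\sum_k|a_i(k)|^2\le1,\qquad\sum_{k:\,n(k)\in N_i}|a_i(k)|^2\ge1-\beta\qquad\forall i\in I .$$
Its cost on a connection is
$$D_e^2=\sum_k\big|a_j(k)\chi(n(k)\sigma_e)-a_i(k)\big|^2 .$$
For weights $v\in\mathbb R^E_+$, let $\mathrm{SDP}(v)$ be the minimum of $\sum_ev_eD_e^2$ over all spectral solutions.

This is a semidefinite program of polynomial size. The constraints and costs are linear in the Hermitian positive semidefinite matrices
$$Z^n_{ij}=\sum_{k:\,n(k)=n}\overline{a_i(k)}\,a_j(k),\qquad n\in N .$$
Conversely, any such matrices can be factored using $|I|$ labels per frequency.

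**Theorem 1.** *For every $v\in\mathbb R_+^E$, the following spectral inequality is valid for SBT:*
$$\sum_{e}v_es_e\le\Big(f+1+\frac{\alpha^2f}{20}\Big)\sum_ev_e-\frac f{20}\,\mathrm{SDP}(v). \tag{2}$$

*Proof.* Given a timetable, take $K=N$, $n(k)=k$ and $a_i(k)=\widehat F_i(k)$. This is a spectral solution by Lemma 2. Bessel's inequality and (1) give
$$D_e^2\le\|F_j(\cdot+\sigma_e)-F_i\|_2^2\le\alpha^2+20(f+1-s_e)/f .$$
Multiply by $v_e$, sum and rearrange. ∎

Unlike the knapsack inequalities, (2) depends on the travel times of the whole network.

## 3 Rounding to Even Headways

In this section and the next, we assume
$$\mathrm{OPT}\ge1-\varepsilon,\qquad 1/f\le\varepsilon\le1/2. \tag{3}$$
The functions $F_i$ and the numbers $\varepsilon_e$ refer to a fixed optimal timetable. The average of $\varepsilon_e$ is at most $2\varepsilon$, so at least half of the connections have $\varepsilon_e\le4\varepsilon$.

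Put $c_0=10^{-6}$, and call $e$ *regular* if $\varepsilon_e\le c_0$. For a regular connection we have $f\ge1/c_0$. Hence $\beta\le1/4$ and, by Lemma 1, $N_i\cup N_j\subseteq[f/5,2f]$.

### 3.1 Choice of Frequencies

Each line will draw one label, and connected lines should draw the same one. We use the correlated sampling of Kleinberg and Tardos (2002) and Holenstein (2009). Its application to the squared entries of a vector solution follows Barak et al. (2008).

**Lemma 3.** *Let $(\mu_i)$ be a finite family of distributions on a finite set, with total variation distances $t_{ij}$. One can draw $k_i\sim\mu_i$ jointly so that, for all $i,j,k$,*
$$\Pr[k_i=k_j=k]\ge\frac{\min(\mu_i(k),\mu_j(k))}{1+t_{ij}} .$$
*In particular, $\Pr[k_i\ne k_j]\le2t_{ij}$.*

*Proof.* Generate independent pairs $(k,x)$, with $k$ uniform on the set and $x$ uniform on $[0,1]$. Let $k_i$ come from the first pair with $x\le\mu_i(k)$. Consider the first pair accepted by $i$ or by $j$. It is accepted by both, with element $k$, with probability
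$$\frac{\min(\mu_i(k),\mu_j(k))}{\sum_{k'}\max(\mu_i(k'),\mu_j(k'))}.$$
The denominator is $1+t_{ij}$, and the numerators sum to $1-t_{ij}$. ∎

Given a spectral solution, put $\mu_i(k)=|a_i(k)|^2$ and give the remaining mass to a dummy label shared by all lines. Draw labels $k_i$ by Lemma 3. Set $n^i=n(k_i)$ if this is a positive element of $N_i$, and $n^i=f^i$ otherwise. These frequencies are admissible.

Call $e$ *tuned* if $k_i=k_j\in K$ and this label has its frequency in $N_i\cap N_j$. Define $A_e\ge0$ by
$$A_e^2=\sum_k(|a_i(k)|-|a_j(k)|)^2\le D_e^2 .$$
By the Cauchy–Schwarz inequality, $t_{ij}\le\sum_{k\in K}|\mu_i(k)-\mu_j(k)|\le2A_e$. Therefore
$$\Pr[e\text{ is tuned}]\ge1-4A_e-2\beta. \tag{4}$$

### 3.2 Choice of Offsets

The next lemma converts accurate offsets into synchronizations.

**Lemma 4.** *In (a) and (b), let $e$ be regular and tuned with frequency $n$.*

*(a) If $\|n(\tau_j-\tau_i-\sigma_e)\|\le nL/2$, the even timetable has at least $n-6\varepsilon_ef\ge f/6$ synchronizations on $e$.*

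*(b) Suppose that $\|n(\tau_j-\tau_i-\sigma_e)\|\le r$, where $r\ge\rho$. Add to each $\tau_i$ an independent uniform element of $[0,4r/n^i]$. Then $e$ has at least $c\rho f/r$ synchronizations in expectation.*

*(c) The even timetable with $n^i=f^i$ and independent uniform offsets has expected rate at least $c\rho$.*

*Proof.* (a) There is $z$ with $|z-\sigma_e|\le L/2$ such that $x+z\in\tau_j+\mathbb Z/n$ for every trip $x$ of line $i$. The point $x+z$ is a trip unless it leaves $[0,1)$. By Lemma 1, this happens for at most $n|z|+1\le6\varepsilon_ef$ trips.

(b) The shifts add to $n(\tau_j-\tau_i-\sigma_e)$ a variable whose density is at least $1/(8r)$ on $[-2r,2r]$. Since $nL/2\le\rho\le r$, the hypothesis of (a) holds with probability at least $nL/(8r)\ge\rho/(40r)$.

(c) As $\mathrm{OPT}\ge1/2$, at least a third of the connections have $s_e\ge f/4$ in the optimal timetable. For such a connection, $f^i,f^j\ge f/4$. The synchronized trips of line $i$ span at least $(s_e-1)h^i$ and at most $1-|\sigma_e|+L/2$. Hence
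$$1-|\sigma_e|-L/2\ge\Big(\frac f4-1\Big)\frac3{4f}-L\ge\frac7{64}.$$
With uniform offsets, the expected number of synchronizations is
$$f^if^j\int_{\sigma_e-L/2}^{\sigma_e+L/2}(1-|z|)\,dz\ge c\rho f .\qquad∎$$

The spectral solution also suggests the offsets. Write $a_i(k)=|a_i(k)|\chi(-\theta_i(k))$. Algorithm 1 starts from these arguments and perturbs them.

**Algorithm 1** *Even*(SBT)

1. Find a spectral solution whose average cost $D^2=|E|^{-1}\sum_eD_e^2$ is within $1/f$ of the minimum.
2. Draw labels $k_i$ and frequencies $n^i$ as in Section 3.1.
3. Set $\tau_i=\theta_i(k_i)/n^i$, or $\tau_i=0$ for the dummy label.
4. Form a first timetable by adding to each $\tau_i$ an independent uniform element of $[0,L]$.
5. Form a second by adding instead an independent uniform element of $[0,4r/n^i]$, where $r=\rho+3D$.
6. Form a third as in Lemma 4(c), and return the best of the three.

**Theorem 2.** *Algorithm 1 runs in expected time polynomial in $f$ and the input size. Under (3), it returns an admissible even timetable of expected rate at least*
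$$\max\Big\{\frac12-C\Big(\rho^2+\frac{\varepsilon}{\rho^2}+\sqrt\Delta\Big),\ \ \frac{c\rho}{\rho+\sqrt\varepsilon}\Big\}.$$

*Proof.* Step 1 solves a bounded semidefinite program of polynomial size to inverse polynomial accuracy. The sampling in Lemma 3 takes expected polynomial time. By the proof of Theorem 1,
$$D^2\le\alpha^2+41\varepsilon. \tag{5}$$

Fix a connection $e$. Let $y_k\in[-\frac12,\frac12]$ be congruent to $\theta_j(k)-\theta_i(k)-n(k)\sigma_e$ modulo 1. The cost splits into a modulus part and a phase part:
$$D_e^2=A_e^2+4\sum_k|a_i(k)||a_j(k)|\sin^2\pi y_k .$$
If $e$ is tuned with label $k$, write $y=y_k$ and $n=n(k)$. For regular $e$ we then have $y\equiv n(\tau_j-\tau_i-\sigma_e)$ modulo 1. Since $\Pr[k_i=k_j=k]\le\min(\mu_i(k),\mu_j(k))\le|a_i(k)||a_j(k)|$, we obtain
$$\mathbb E\big[\mathbf 1_{e\text{ tuned}}\sin^2\pi y\big]\le\frac{D_e^2-A_e^2}4. \tag{6}$$

*First timetable.* Let $S_e$ be its number of synchronizations on $e$. We claim that
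$$\frac{\mathbb E S_e}f\ge\frac34-\frac{D_e^2}{4\sin^2\pi\rho}-C(\rho^2+\varepsilon_e+\kappa+\beta). \tag{7}$$
Taking $C\ge1/c_0$, we may assume that $e$ is regular.

If $J,J'$ are independent and uniform on $[0,L]$, then for every real $x$,
$$\Pr\big[|x+J'-J|\le L/2\big]\ge\frac34-\frac{x^2}{L^2}. \tag{8}$$
Equality holds for $|x|\le L/2$. For $L/2\le|x|\le3L/2$, the left side is $\frac12(\frac32-|x|/L)^2$, which exceeds the right side by $\frac32(|x|/L-\frac12)^2$. Beyond that range the right side is negative.

Suppose that $e$ is tuned, and write $n=\nu f$. Then $\nu\in[\frac15,2]$ and $|\nu-1|\le\kappa+\varepsilon_e$. Put $z=\sin^2\pi y/\sin^2\pi\rho$. Concavity of the sine gives $z\ge\min(1,y^2/\rho^2)$.

If $z<3/4$, apply (8) with $x=y/n$. After the shifts, the hypothesis of Lemma 4(a) holds with probability at least
$$\frac34-\frac z{\nu^2}\ge\frac34-z-C(\kappa+\varepsilon_e).$$
If $z\ge3/4$, the last bound holds trivially. When that hypothesis holds, $S_e/f\ge1-\kappa-7\varepsilon_e$. With (4) and (6), this yields
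$$\frac{\mathbb ES_e}f\ge\frac34-3A_e-\frac32\beta-\frac{D_e^2-A_e^2}{4\sin^2\pi\rho}-C(\kappa+\varepsilon_e).$$
A large $A_e$ makes tuning less likely, but leaves less of the cost for phase errors. Quantitatively,
$$3A_e-\frac{A_e^2}{4\sin^2\pi\rho}\le9\sin^2\pi\rho\le C\rho^2 ,$$
and (7) follows.

Now average (7) over $E$. By (5),
$$\frac{D^2}{4\sin^2\pi\rho}\le\frac14+C\Big(\rho^2+\Delta+\frac\varepsilon{\rho^2}\Big).$$
Moreover, $\kappa+\beta\le C(\sqrt\Delta+f^{-1/2})$ and $f^{-1/2}\le\sqrt\varepsilon\le\rho^2+\varepsilon/\rho^2$. This proves the first bound.

*Second and third timetables.* If $\rho+\sqrt\varepsilon$ exceeds a small absolute constant, the second bound follows from Lemma 4(c). Otherwise $4\varepsilon\le c_0$ and, by (5), $D\le c_0$. At least a quarter of the connections are then regular and satisfy $D_e\le2D$.

By (4), each of them is tuned with probability at least $0.49$. By (6) and $|\sin\pi y|\ge2|y|$, it is tuned with $|y|>r$ with probability at most $D_e^2/(16r^2)\le1/36$. Lemma 4(b) gives expected rate at least $c\rho/r$. Finally, $r\le C(\rho+\sqrt\varepsilon)$ by (5). ∎

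## 4 Offsets from Almost Periods

The square root in Theorem 2 comes from measuring errors in $L^2$. To obtain a linear dependence on $\varepsilon$, we keep the choice of frequencies and read the offsets from the timetable itself. Define
$$\omega_i(u)=\|F_i(\cdot+u)-F_i\|_1 .$$
This function is even and subadditive. A shift $u$ with small $\omega_i(u)$ is an almost period of line $i$. It is then also nearly a period of most even timetables in the Fourier series of the line. The proof is that of the classical truncation inequality for characteristic functions.

**Lemma 5.** *For all $u\in\mathbb R$ and $y>0$,*
$$\sum_{n:\,\|nu\|\ge y}|\widehat F_i(n)|^2\le\frac{\omega_i(u)}y .$$

*Proof.* For every integer $m\ge0$,
$$\sum_n|\widehat F_i(n)|^2(1-\cos2\pi mnu)=\tfrac12\|F_i(\cdot+mu)-F_i\|_2^2\le\omega_i(mu)\le m\,\omega_i(u).$$
Average over $0\le m<M=\lceil1/y\rceil$. The right side becomes at most $\omega_i(u)/(2y)$. If $\|nu\|\ge y$, the average of $\cos2\pi mnu$ is at most $1/(2My)\le1/2$. ∎

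It therefore suffices to find offsets for which the errors $\tau_j-\tau_i-\sigma_e$ are almost periods. The *graph of lines* has vertex set $I$, and two lines are adjacent if they share a connection. Put
$$\Lambda=\begin{cases}1&\text{if the graph of lines is planar,}\\ \log\min(|I|,f)&\text{otherwise.}\end{cases}$$

Call $e$ *good* if $\varepsilon_e\le4\varepsilon$, and put $\ell=\alpha+40\varepsilon$. By (1), a good connection satisfies
$$\|F_j(\cdot+\sigma_e)-F_i\|_1\le\ell. \tag{9}$$

We use a known decomposition theorem. Every graph with $m\ge2$ vertices has a random vertex partition that cuts each edge with probability at most $1/2$, and in which any two vertices of one part are at graph distance at most $C\log m$ (Bartal, 1996). For planar graphs, the distance can be bounded by an absolute constant (Klein et al., 1993).

A second construction below uses the random half-plane hash of Charikar (2002). It is related to hashing under shifts (Andoni et al., 2013; Boyle et al., 2022).

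**Lemma 6.** *Suppose that $\ell\le c_0$. There are random offsets such that each good connection satisfies $\omega_i(\tau_j-\tau_i-\sigma_e)\le C\Lambda\ell$ with probability at least $1/2$.*

*Proof.* *First construction, for the factors $1$ and $\log|I|$.* Decompose the graph formed by the good connections, and let $R$ be the distance bound. In each part choose a line $o$. Join it to every other line $i$ of the part by a path of at most $R$ good connections. Let $\tau_i$ be the sum of the numbers $\sigma_e$ along this path, with a minus sign for connections traversed backwards, and put $\tau_o=0$.

By (9), $\|F_i(\cdot+\tau_i)-F_o\|_1\le R\ell$. Let $e$ be a good connection inside a part, and put $u=\tau_j-\tau_i-\sigma_e$. Compare in turn the four functions
$$F_i(\cdot+u),\qquad F_j(\cdot+\tau_j-\tau_i),\qquad F_o(\cdot-\tau_i),\qquad F_i .$$
This gives $\omega_i(u)\le(2R+1)\ell$.

*Second construction, for the factor $\log f$.* Put $m=\lfloor1/(20\ell)\rfloor$, so that $1/(40\ell)\le m\le f$. Draw $u_1,\dots,u_m,\phi_1,\dots,\phi_m$ independently and uniformly from $[0,1)$. Give line $i$, at time $t\in\mathbb R/\mathbb Z$, the word
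$$B_i(t)=\Big(\mathbf 1\big[\operatorname{Re}\big(\chi(\phi_a)F_i(t+u_a)\big)>0\big]\Big)_{a=1}^m .$$
A random half-plane through the origin separates unit complex numbers $z,z'$ with probability between $|z-z'|/\pi$ and $|z-z'|/2$. Hence, for fixed $t,t'$ and good $e$,
$$\Pr[B_j(t+\sigma_e)\ne B_i(t)]\le\frac{m\ell}2\le\frac1{40},\qquad\Pr[B_i(t')=B_i(t)]\le \exp\Big(-\frac{m\,\omega_i(t'-t)}\pi\Big). \tag{10}$$

Given these draws, let $P_i$ be the distribution of $B_i(t)$ for uniform $t$. For each word $B$ with $P_i(B)>0$, choose a uniform point $x_i(B)$ of $\{t:B_i(t)=B\}$. Independently of these points, draw words $B_i^*\sim P_i$ by Lemma 3. Set $\tau_i=x_i(B_i^*)$.

Put $\theta=1/(60mf)$ and $r=(\pi/m)\log(20/\theta)\le C\ell\log f$. We first show that a uniform $t$, independent of the numbers $u_a,\phi_a$ and the points $x_i(B)$, satisfies
$$\Pr\big[\omega_i\big(x_i(B_i(t))-t\big)>r\big]\le\frac1{10}. \tag{11}$$
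Since $\Theta_i(1)-\Theta_i(0)\le f+3/2$, each bit changes at most $3f$ times around the circle. So at most $3mf$ words have positive probability, and $P_i(B_i(t))<\theta$ occurs with probability at most $1/20$. Otherwise $x_i(B_i(t))$ has density at most $1/\theta$ on $\{t':B_i(t')=B_i(t)\}$. By (10), this case contributes at most $\theta^{-1}\exp(-mr/\pi)=1/20$. This proves (11).

Now fix a good connection, and draw a new point $t$ uniformly from $\{t:B_i(t)=B_i^*\}$. Since $B_i^*\sim P_i$, this point is uniform on the circle and independent of the numbers $u_a,\phi_a$ and of all points $x_i(B),x_j(B)$. Thus (11) applies to line $i$ at $t$ and to line $j$ at $t+\sigma_e$.

By (10), the expected total variation distance between $P_i$ and $P_j$ is at most $1/40$. Hence $\Pr[B_i^*\ne B_j^*]\le1/20$. With probability at least $1-\frac2{10}-\frac1{20}-\frac1{40}>\frac12$, we therefore have
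$$B_j^*=B_i^*=B_i(t)=B_j(t+\sigma_e),\qquad\omega_i(\tau_i-t)\le r,\qquad\omega_j(\tau_j-t-\sigma_e)\le r .$$
By (9), $\omega_i\le\omega_j+2\ell$. Subadditivity now gives $\omega_i(\tau_j-\tau_i-\sigma_e)\le2r+2\ell$. ∎

**Theorem 3.** *Under (3),*
$$\mathrm{EVEN}\ge\frac c\Lambda\cdot\frac\rho{\rho+\varepsilon}.$$
*Hence the price of even headways is at most $C\Lambda(1+\varepsilon/\rho)$.*

*Proof.* We have $\rho\le\ell\le40(\rho+\varepsilon)$. If $\ell>c_0$, use Lemma 4(c). Otherwise every good connection is regular.

Draw offsets by Lemma 6, and let $r_0=C\Lambda\ell\ge\rho$ be its bound. Independently, draw frequencies as in Section 3.1 from the spectral solution $a_i(n)=\widehat F_i(n)$. For a good connection, (9) gives $A_e^2\le D_e^2\le2\ell$. By (4), it is tuned with probability at least $0.49$.

Condition on offsets for which $u=\tau_j-\tau_i-\sigma_e$ satisfies $\omega_i(u)\le r_0$. By Lemma 5, line $i$ draws a label $n$ with $\|nu\|\ge5r_0$ with probability at most $1/5$. So, with total probability at least $\frac12(0.49-0.2)$, the connection is tuned and $\|nu\|\le5r_0$.

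Apply Lemma 4(b) with $r=5r_0$. At least half of the connections are good, so the expected rate is at least $c\rho/r_0$. ∎

## 5 Worst-Case Instances

We now show that these bounds have the right order and the right constant. The flexible timetable below runs evenly within long blocks and changes its offset between blocks. The travel times reward a pattern of offsets that is locally consistent, but that no single frequency reproduces.

**Theorem 4.** *Let $\rho,\varepsilon\in(0,1/2]$ and $\Delta\in(0,1/4]$. For each statement below, there are instances with two lines, parameters $\rho$ and $\Delta$, arbitrarily large $f=f^1=f^2$, and $\mathrm{OPT}\ge1-\varepsilon$ for which it holds.*

*(a) Every even timetable with $n^1,n^2\le2f$ has rate at most $C\rho/(\rho+\varepsilon)$. In particular, this bounds $\mathrm{EVEN}$.*

*(b) If $\rho\le1/4$, then $\mathrm{EVEN}\le\frac12+\sqrt\Delta$.*

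The proof occupies the rest of this section. Time is now measured in nominal headways, so $T=f$ and $L=\rho$.

### 5.1 The Connections

Put $\eta=\varepsilon/8$ and $d=\lceil2/\rho\rceil$. Choose distinct primes $M_1,\dots,M_d>4\sqrt d/(\eta\rho^2)$, with product $M$. Put $m_a=\lceil\eta^2M_a^2/d\rceil$, so that $m_a\le2\eta^2M_a^2/d$.

Let $z\in\mathbb Z^d$ have independent coordinates, where $z_a+m_a$ is the number of heads in $2m_a$ fair coin tosses. Then
$$\mathbb E\,\chi(z_ax)=\cos^{2m_a}(\pi x). \tag{12}$$

For large integers $Q$ and $R$, to be fixed later, set $f=RQM$ and
$$S(z)=\sum_a\frac{M}{M_a}z_a,\qquad\gamma(z)=\sum_a\frac{a\,z_a}{d\,M_a},\qquad\sigma(z)=Q\,S(z)+\gamma(z).$$
For every outcome of the coin tosses, create a node and a connection from line 1 to line 2. Choose the travel times so that $\sigma_e=\sigma(z)$. An average over connections is then an expectation over $z$.

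### 5.2 A Good Flexible Timetable

Let $G=\prod_a\mathbb Z_{M_a}$. The map $S$ identifies $G$ with $\mathbb Z_M$. The linear function $\gamma$ is not defined on $G$, even modulo 1, but it can be imitated along most steps $z$. We use the sine density from the work on parallel repetition and foams of Raz (2011), Kindler et al. (2008) and Alon and Klartag (2009).

**Lemma 7.** *There is $\psi:G\to[0,1)$ such that, for uniform $g\in G$ and independent $z$,*
$$\Pr[\psi(g+z)-\psi(g)\equiv\gamma(z)\bmod1]\ge1-2\pi\eta .$$

*Proof.* On the box $U=\prod_a\{0,\dots,M_a-1\}$, put
$$\varphi(u)=\prod_a\sqrt{2/M_a}\,\sin(\pi u_a/M_a),$$
and let $\varphi$ vanish on the rest of $\mathbb Z^d$. Then $\|\varphi\|_2=1$. For the $a$th unit vector $\mathbf e_a$, we have $\|\varphi(\cdot+\mathbf e_a)-\varphi\|_2=2\sin(\pi/(2M_a))\le\pi/M_a$.

Let $t_z$ be the total variation distance between $\varphi^2$ and $\varphi^2(\cdot+z)$. The Cauchy–Schwarz inequality gives $t_z\le\|\varphi(\cdot+z)-\varphi\|_2$. We use Plancherel's identity, (12) and the inequality $1-\prod_a\cos^{2m_a}\pi x_a\le\sum_am_a\sin^2\pi x_a$. They give
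$$\mathbb E\,t_z^2\le\frac12\sum_am_a\|\varphi(\cdot+\mathbf e_a)-\varphi\|_2^2\le\pi^2\eta^2 .$$

For $g\in G$, let $\mu_g$ be the distribution of $g-u\in G$, where $u\sim\varphi^2$. Draw $k_g\sim\mu_g$ by Lemma 3. Let $u(g)$ be the unique point of $U$ with $k_g=g-u(g)$, and let $\psi(g)$ be the fractional part of $\gamma(u(g))$.

Suppose that $k_g=k_{g+z}=g-u$ with $u,u+z\in U$. Then $u(g+z)-u(g)=z$, and the required congruence holds. The distance between $\mu_g$ and $\mu_{g+z}$ is at most $t_z$. By Lemma 3, this event therefore has probability at least
$$\frac{\sum_u\min(\varphi^2(u),\varphi^2(u+z))}{1+t_z}=\frac{1-t_z}{1+t_z}\ge1-2t_z .$$
Average over $g$ and $z$, and fix an outcome $\psi$ that is at least as good as the mean. ∎

Number the trips $0,\dots,f-1$, and divide them into consecutive blocks $0,\dots,RM-1$ of $Q$ trips. Read block numbers modulo $M$ as elements of $G$. Both lines run trip $p$ at time $X_p=p+\xi_p$. In block $g$ we set $\xi_p=\psi(g)$, except on the first $\lceil1/\Delta\rceil$ trips, where $\xi_p$ moves linearly from $\psi(g-1)$ to $\psi(g)$. Then $\xi_p\in[0,1)$ and $|\xi_{p+1}-\xi_p|\le\Delta$, so this is a feasible timetable.

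Suppose that $(g,z)$ satisfies the congruence of Lemma 7, and that $p$ lies in the constant part of block $g$. Then
$$X_p+\sigma(z)=p+QS(z)+m+\psi(g+z)$$
for an integer $m$ with $|m|\le|\gamma(z)|+1$. This is the time of trip $p+QS(z)+m$, with two possible exceptions: $p$ is within $\lceil1/\Delta\rceil+|m|$ of an end of its block, or the shifted block leaves the planning period.

The numbers $S(z)$ and $\gamma(z)$ take finitely many values, which do not depend on $Q$ or $R$. For all large $Q$ and $R$, the transitions and exceptions therefore affect at most a fraction $\eta$ of the trips. The rate is then at least $1-2\pi\eta-\eta\ge1-\varepsilon$. All the synchronizations counted here have difference exactly $\sigma(z)$.

### 5.3 Even Timetables

The differences between two even lines lie on a lattice. We show that every lattice misses most windows.

**Lemma 8.** *For $1\le\lambda<1/\rho$ and $\theta\in\mathbb R$,*
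$$\Pr\big[\|\lambda\sigma(z)-\theta\|\le\lambda\rho/2\big]\le C\lambda\rho/\varepsilon .$$

*Proof.* Write $\sigma(z)=\sum_az_av_a$, where $v_a=(QM+a/d)/M_a$. For real $x$, let $r_a(x)\in(-\frac12,\frac12]$ be congruent to $xv_a$ modulo 1. Use the norm
$$|r|_*=\Big(\frac1d\sum_aM_a^2r_a^2\Big)^{1/2}.$$
By (12) and $\cos^2\pi t\le \exp(-4\|t\|^2)$,
$$0\le\Phi(x):=\mathbb E\,\chi(x\sigma(z))\le\exp\big(-4\eta^2|r(x)|_*^2\big). \tag{13}$$

Let $1\le x\le1/\rho$. We have $M_ar_a(x)\equiv xQM+xa/d$ modulo 1. Since $x\le d/2$, the average of $\chi(xa/d)$ over $a=1,\dots,d$ has modulus at most $1/(2x)\le1/2$. The inequality $t^2\ge(1-\cos2\pi t)/(2\pi^2)$ then gives
$$|r(x)|_*\ge\frac1{2\pi}\qquad\text{for }1\le x\le1/\rho. \tag{14}$$

Put $J=\lfloor1/(\lambda\rho)\rfloor$. The Fejér kernel $\sum_{|q|<J}(1-|q|/J)\chi(qt)$ is nonnegative, and it is at least $4J/\pi^2$ when $\|t\|\le1/(2J)$. So the probability in the lemma is at most
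$$C\lambda\rho\Big(1+\sum_{1\le q<J}\Phi(q\lambda)\Big). \tag{15}$$

Call an index $q$ in this sum *resonant* if $|r(q\lambda)|_*\le1/(\eta\rho)$. By (13), every other index contributes at most $\rho$, so together they contribute at most 1.

For resonant $q$, the choice of $M_a$ gives $|r_a(q\lambda)|<\rho/4$. If $q<q'$ are resonant, then $q'r_a(q\lambda)-q\,r_a(q'\lambda)$ is an integer of absolute value less than $1/2$. It is therefore zero. Hence there is one vector $r^*$ with $r(q\lambda)=q\,r^*$ for all resonant $q$.

The entries of $(q'-q)r^*$ are smaller than $1/2$ in absolute value and are congruent to $(q'-q)\lambda v_a$. So this vector equals $r((q'-q)\lambda)$. By (14), the numbers $q|r^*|_*$, for resonant $q$, are at least $1/(2\pi)$ away from each other and from zero. By (13), the resonant indices contribute at most
$$\sum_{k\ge1}\exp(-\eta^2k^2/\pi^2)\le C/\eta .$$
Substituting in (15) completes the proof. ∎

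*Proof of Theorem 4.* (a) Take an even timetable with $n^1,n^2\le2f$, and put $n_0=\gcd(n^1,n^2)$. The differences $X^2_q-X^1_p$ lie in a translate of $(f/\operatorname{lcm}(n^1,n^2))\mathbb Z$. Each value is taken by at most $n_0$ pairs.

Let $\lambda f$ be the least multiple of $\operatorname{lcm}(n^1,n^2)$ that is at least $f$. The differences then lie in a translate of $\mathbb Z/\lambda$, and $\lambda\ge1$. We also have $n_0\lambda\le4f$, because either $n_0\lambda f=n^1n^2$ or $\lambda<2$.

If $\lambda\rho\ge1$, each connection has at most $n_0(\lambda\rho+1)\le8\rho f$ synchronizations. If $\lambda\rho<1$, each window contains at most one lattice point. By Lemma 8, at most a fraction $C\lambda\rho/\varepsilon$ of the windows contain one. In both cases the rate is at most $\min(4,C\rho/\varepsilon)$, which proves (a).

(b) Build the instance of (a) with a window ratio $\rho'$ so small that its bound is at most $\sqrt\Delta/4$. Take $f$ so large that $f^{-1/2}\le\sqrt\Delta/4$. Replace each connection, with centre $\sigma$, by two connections whose windows for $X^2_q-X^1_p$ are $[\sigma-\rho,\sigma]$ and $[\sigma,\sigma+\rho]$. The exact synchronizations of Section 5.2 count in both windows, so $\mathrm{OPT}\ge1-\varepsilon$.

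An admissible even timetable has $n^i\le(1+\frac74\sqrt\Delta)f<2f$, so its headways exceed $2\rho$. At most $n^1$ pairs therefore have their difference in $[\sigma-\rho,\sigma+\rho]$. Only the pairs with difference exactly $\sigma$ count twice. These pairs synchronize in the instance with ratio $\rho'$, so their average number is at most $f\sqrt\Delta/4$. The rate is at most
$$\tfrac12\big(1+\tfrac74\sqrt\Delta+\tfrac14\sqrt\Delta\big)=\tfrac12+\sqrt\Delta .\qquad∎$$

## 6 Conclusions

Under the assumptions of Section 1.1 and (3), the worst-case price of even headways is $\Theta(1+\varepsilon/\rho)$ on planar graphs of lines. On arbitrary networks it has the same order up to a factor $\log\min(|I|,f)$. Apart from this factor, a flexible timetable can far outperform all admissible even ones only if the fraction of synchronizations that it misses is large compared with the window ratio. When $\rho$, $\varepsilon/\rho^2$ and $\Delta$ tend to zero, Theorems 2 and 4(b) show that the worst-case price tends to exactly 2.

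These are worst-case statements. The constants are not optimized, and we have not tested the spectral inequalities or Algorithm 1 on real networks. The instances of Section 5 have very many nodes and very long travel times.

Several questions remain open. We do not know whether the logarithmic factor is needed, although Theorem 2 removes it when $\varepsilon=O(\rho^2)$. Nor do we know the exact price as $\varepsilon\to0$ with $\rho$ fixed. It would also be useful to treat windows of different lengths, and connections between lines whose frequencies differ by a large factor.
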